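# Ordinary Labels from Similarity-Confidence and Confidence-Difference: Why Both Must Be on the Same Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-confidence and confidence-difference are weak labels on unlabeled pairs, and a recent framework assigns both to every pair. Its risk estimators, however, can also be computed when the two labels come from different pairs. In this paper, we ask whether sharing a pair matters, and we measure this by the number of ordinary labeled examples that the data can generate. We show that $n$ jointly labeled pairs generate $(2\min\{\pi_+,\pi_-\}+o(1))n$ independent noise-free examples, where $\pi_\pm$ are the class priors, and that no further relative label improves this rate. In contrast, no number of separately labeled pairs generates even one example with vanishing error. As a result, using a black-box supervised learner takes one call with joint labels and exponentially many with separate labels. We also prove that every single continuous symmetric or antisymmetric label has rate zero, and we determine the rates for an unknown prior and for multiple classes.

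## 1 Introduction

Most algorithms and guarantees in machine learning expect independent labeled examples. When class labels are costly or sensitive, Weakly Supervised Learning (WSL) replaces them with cheaper information. One line of work annotates pairs of instances, using similarities (Bao et al., 2018), comparisons (Feng et al., 2021), similarity-confidence (Sconf; Cao et al., 2021), or confidence-difference (ConfDiff; Wang et al., 2023). These methods rewrite the classification risk in terms of the weak labels and minimize the resulting estimator.

Tate et al. (2025) introduced SconfConfDiff classification, in which each pair carries both confidences, and argued that the two labels should be used through their interaction. However, their unbiased estimators are affine in the two labels. The Sconf terms can be averaged over one dataset and the ConfDiff terms over another, with no bias and the same order of error. The existing theory therefore leaves a basic question open: *do two labels on the same pair provide anything that the same labels on different pairs cannot?*

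In this paper, we answer this question by asking the weak data to produce an ordinary labeled sample. Data that can do so support every supervised procedure with its guarantee intact, whether or not it minimizes an empirical risk. We call the number of examples obtained per pair the *exchange rate*.

Our results are as follows. In Sections 3.1 and 3.2, we give a linear-time conversion for joint labels with exchange rate $2\min\{\pi_+,\pi_-\}$, and we prove that it is optimal among all relative annotations. In Section 3.3, we show that separate labels cannot produce one example, even when the posterior probability has the same law as in a two-Gaussian model. Section 3.4 turns this into an exponential separation for black-box learning. In Section 3.5, we show that a better-designed single label cannot replace the two. Finally, Sections 3.6 and 3.7 treat an unknown class prior and multiple classes, and Section 4 lists numerical values.

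## 2 Related Works and Preliminaries

In this section, we fix the notation and review the closest earlier work.

### 2.1 Ordinary Binary Classification Setting

Let $\mathcal X\subseteq\mathbb R^d$ be an uncountable Borel set, and let $P$ be a distribution on $\mathcal X\times\{-1,+1\}$. We write $\pi_\pm\in(0,1)$ for the class priors, $\pi_{\min}$ and $\pi_{\max}$ for the smaller and the larger, and $P_\pm$ for the class-conditional distributions. The posterior is $r(x)=P(y=+1\mid x)$. We call the distribution $\mu$ of $r(x)$ the *posterior law*. Its mean is $\pi_+$.

### 2.2 Learning from Pairwise Confidences

Pairs $(x,x')$ are drawn independently, and each consists of two independent instances. With $r=r(x)$ and $r'=r(x')$, the Sconf and ConfDiff labels are
$$s=rr'+(1-r)(1-r'),\qquad c=r'-r.$$
A pair is *jointly labeled* if it carries both, and *separately labeled* if it carries one. Which labels a pair receives is fixed in advance.

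The main estimator of Tate et al. (2025) averages, over both orders of each pair, the loss
$$\big(2\pi_+(\pi_+-c)+\pi_--s\big)\ell(g(x),+1)+\big(2\pi_-(\pi_--c)+\pi_+-s\big)\ell(g(x'),-1).\tag{1}$$
They prove $O(n^{-1/2})$ estimation error bounds, the same order as for either label alone, and they correct the estimator because it can be negative. Tate et al. (2026) build a coupled objective for two discrete pairwise labels. Risk rewriting has been unified by Chiang and Sugiyama (2023), extended to multicalibration by Futami and Ishida (2026), and surveyed by Wang et al. (2026). To our knowledge, this literature neither generates ordinary samples from pairwise confidences nor proves a separation between joint and separate labels.

More generally, an *annotation* is a measurable function $T(r,r')$, possibly vector-valued. We write $\mathrm{SCD}$ for $(s,c)$. An annotation is *relative* if $T(0,0)=T(1,1)$, that is, if it does not distinguish two certain negatives from two certain positives. SCD is relative.

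### 2.3 Comparison of Experiments

A *converter* is a randomized map from weakly labeled data to $k$ elements of $\mathcal X\times\{-1,+1\}$. It may discard instances or invent new ones. Its *error* on a family $\mathcal P$ is
$$\sup_{P\in\mathcal P}\mathrm{TV}\big(\text{law of the output},\,P^k\big),$$
where TV is the total variation distance. Let $\delta_T(n,k)$ be the infimum of this error over converters that receive $n$ pairs annotated by $T$. Unless stated otherwise, $\mathcal P$ contains all distributions with a given, known prior. The *exchange rate* of $T$ is
$$\sup\{\alpha\ge0:\ \delta_T(n,\lfloor\alpha n\rfloor)\to0\}.$$
Feeding converted data to a supervised procedure increases its failure probability by at most the converter's error.

The quantity $\delta_T$ is the deficiency of Le Cam (1964). Deficiencies between two sample sizes of one experiment were studied by Le Cam (1974), Helgeland (1982) and Mammen (1986), and as sample amplification by Axelrod et al. (2022). Section 3.6 uses their approach of reducing to a sufficient statistic and passing to a Gaussian limit.

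## 3 The Proposed Method and Analysis

In this section, we present the conversion and its limits. All proofs are in Appendix A.

### 3.1 Conversion of Jointly Labeled Pairs

The conversion rests on two identities:
$$\frac{1-s-c}{2}=r(1-r'),\qquad \frac{1-s+c}{2}=(1-r)r'.\tag{2}$$
We keep a positive list and a negative list, and process each pair independently.

- With probability $(1-s-c)/2$, append $x$ to the positive list and $x'$ to the negative list.
- With probability $(1-s+c)/2$, do the opposite.
- With probability $s$, discard the pair.

This is rejection sampling that keeps only discordant pairs, in the spirit of von Neumann (1951).

**Lemma 3.1.** *After $n$ pairs, both lists have length $D\sim\mathrm{Bin}(n,2\pi_+\pi_-)$. Given $D$, they are independent i.i.d. samples from $P_+$ and $P_-$.*

The converter then draws $k$ labels from the prior and attaches to each the next unused instance of the matching list. It fails only if a list runs out. Lemma 3.1 also holds for noisy labels $(\bar s,\bar c)$ that are independent across pairs, have conditional mean $(s,c)$ given $(x,x')$, and satisfy $|\bar c|\le1-\bar s\le1$.

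As a by-product of Eq. (2), the loss
$$\frac{1-s-c}{2}\left(\frac{\ell(g(x),+1)}{\pi_-}+\frac{\ell(g(x'),-1)}{\pi_+}\right)$$
is unbiased for the classification risk and is non-negative at every prior, so it needs no risk correction. It equals Eq. (1) when $\pi_+=1/2$. This explains why the corrected and uncorrected methods of Tate et al. (2025) give identical results at that prior.

### 3.2 Exchange Rate of Joint Labels

Let $B\sim\mathrm{Bin}(k,\pi_+)$ and $N=\max\{B,k-B\}$, and define
$$\Delta(n,k)=\max_{t\in\mathbb Z}\{\Pr(D\le t)-\Pr(N\le t)\}.$$

**Theorem 3.2.** *There is a constant $C$, depending only on $\pi_+$, such that for all $n\ge1$, all $k\ge2$ and every relative annotation $T$,*
$$\delta_{\mathrm{SCD}}(n,k)\le\Delta(n,k),\qquad \delta_T(n,k)\ge\Delta(n,k)-\frac{C\log k}{\sqrt k}.$$
*In particular, suppose that $k/n\to\alpha>0$. If $\alpha<2\pi_{\min}$, then $\delta_{\mathrm{SCD}}(n,k)\to0$ exponentially fast. If $\alpha>2\pi_{\min}$, then $\delta_T(n,k)\to1$.*

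Thus SCD has exchange rate $2\pi_{\min}$. Adding further relative labels does not improve the limiting error, even inside the critical window around this rate.

### 3.3 Impossibility for Separate Labels

We call a posterior law *thin-tailed* if it has a density $\rho$ that is positive and continuous on $(0,1)$, non-decreasing near $0$, non-increasing near $1$, and satisfies $\rho(r)=o(r)$ as $r\to0$.

Two distinct Gaussian classes with a common nonsingular covariance give a thin-tailed law at every prior, as does logistic regression with Gaussian features and a non-constant logit. In both cases, $\rho$ is a finite positive combination of Gaussian functions of the logit. Let $\mathcal P_\mu$ be the family of all distributions with posterior law $\mu$.

**Theorem 3.3.** *For every thin-tailed $\mu$, there is $\gamma>0$ with the following property. Consider a converter that knows $\mu$ and receives $n$ jointly labeled pairs, together with any finite numbers of Sconf pairs and ConfDiff pairs.*

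*(a) If $n=0$ and $k=1$, its error on $\mathcal P_\mu$ is at least $\gamma$.*

*(b) If $n\le\gamma k$, its error on $\mathcal P_\mu$ is at least $1-2e^{-\gamma k}$.*

By Theorems 3.2 and 3.3, generating $k$ examples takes $\Theta(k)$ jointly labeled pairs, however many separately labeled pairs are available. Some condition on $\mu$ is necessary: if $\mu$ is uniform, then $(x,-\operatorname{sign}c)$ already has law $P$.

### 3.4 Cost of Using a Supervised Learner

One might try to avoid Theorem 3.3 by running a supervised learner on many candidate datasets and validating its answers. Let a *learner* $\mathcal A$ be a map from $k$ labeled examples to a classifier. A *wrapper* receives a fixed finite number of weakly labeled pairs, calls $\mathcal A$ on adaptively chosen datasets, and returns any classifier.

**Theorem 3.4.** *Let $\mu$ and $\gamma$ be as in Theorem 3.3, and let $\varepsilon>0$. For every wrapper that uses only separately labeled pairs and at most $m$ calls, there are $P\in\mathcal P_\mu$ and a learner $\mathcal A$ such that:*

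*(a) on a sample from $P^k$, $\mathcal A$ returns the Bayes classifier with probability at least $1-2e^{-\gamma k}$;*

*(b) the expected 0-1 risk of the wrapper is at least $\pi_{\min}-me^{-\gamma k}-\varepsilon$.*

The best constant classifier has risk $\pi_{\min}$. Beating it by a fixed amount therefore takes $e^{\Omega(k)}$ calls, even when the Bayes risk is close to zero. With $O(k/\pi_{\min})$ jointly labeled pairs, one call suffices.

The exponential order is tight. Following the enumeration idea of Hopkins et al. (2022), a wrapper can call $\mathcal A$ on all $2^k$ labelings of $k$ instances, one of which is the true labeling. By Hoeffding's inequality and a union bound, the unbiased ConfDiff estimator then selects an answer within $\varepsilon$ of the best, with high probability, from $O(k/\varepsilon^2)$ further pairs.

### 3.5 Necessity of Two Labels

Sconf is symmetric in the pair and ConfDiff is antisymmetric. No single label of either kind can do the work of both.

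**Theorem 3.5.** *Let $T:[0,1]^2\to\mathbb R$ be continuous, and either symmetric or antisymmetric. For every prior and every $\alpha>0$, we have $\delta_T(n,\lfloor\alpha n\rfloor)\to1$.*

Here $T$ need not be relative, so the theorem also covers $r+r'$, $rr'$ and $\max\{r,r'\}$. The symmetry assumption cannot be removed, since the label $r(1-r')$ supports the first branch of the conversion in Section 3.1.

### 3.6 Conversion with an Unknown Class Prior

As in the prior estimation of Cao et al. (2021) and Tate et al. (2025), suppose that we know which class is the majority. Define
$$J(\pi)=\frac{2(2\pi-1)^2}{\pi^2+(1-\pi)^2},\qquad \tau(t)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,\max\{1,t\})\big).$$

**Theorem 3.6.** *Let $\mathcal P$ contain all distributions with $\pi_+\in[\pi_0,\pi_1]$, where $1/2\le\pi_0<\pi_1<1$.*

*(a) Suppose that $\pi_0>1/2$ and $k/n\to\alpha>0$. Then*
$$\delta_{\mathrm{SCD}}(n,k)\to\begin{cases}\tau(\alpha/J(\pi_0))&\text{if }\alpha<2(1-\pi_1),\\ 1&\text{if }\alpha>2(1-\pi_1).\end{cases}$$
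*Hence the exchange rate is $\min\{J(\pi_0),\,2(1-\pi_1)\}$.*

*(b) If $\pi_0=1/2$, then $\delta_{\mathrm{SCD}}(n,k)\to0$ if and only if $k=o(\sqrt n)$.*

The inequality $J(\pi)\ge2(1-\pi)$ simplifies to $2\pi^3\ge\pi$. Thus, as the interval shrinks to a point $\pi_+$, not knowing the prior costs nothing in rate exactly when $\pi_+\ge1/\sqrt2$.

### 3.7 Extension to Multiple Classes

Tate et al. (2025) leave the multi-class form of their labels open. For $K\ge3$ classes, the posteriors $r,r'$ are probability vectors, and we assume a known prior vector $\pi$ with positive entries. An annotation is *relative* if $T(e_j,e_j)$ is the same for all vertices $e_j$ of the simplex. Two natural extensions behave in opposite ways.

**Theorem 3.7.** *Let $K\ge3$.*

*(a) Giving $(s,c)$ for each of the $K$ one-versus-rest problems has exchange rate $2(1-\max_j\pi_j)$. No relative annotation has a higher rate.*

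*(b) Giving the same-class probability $\langle r,r'\rangle$ and the whole vector $r'-r$ has exchange rate zero.*

## 4 Numerical Values

The table evaluates the binary exchange rates above. The second row is the limit as the interval of possible priors shrinks to $\pi_+$.

| $\pi_+$ | 0.5 | 0.6 | $1/\sqrt2$ | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Joint labels, known prior | 1 | 0.8 | 0.586 | 0.4 | 0.2 |
| Joint labels, unknown prior | 0 | 0.154 | 0.586 | 0.4 | 0.2 |
| Separate labels | 0 | 0 | 0 | 0 | 0 |

For example, 15,000 jointly labeled pairs at $\pi_+=0.2$, a setting used by Tate et al. (2025), yield about 6,000 ordinary examples.

## 5 Conclusion

We showed that Sconf and ConfDiff on the same pair generate ordinary labeled data at the best rate available to any relative annotation, while on different pairs they cannot generate one example. This gives a precise sense in which the two labels interact. Our lower bounds are worst-case over the map from features to posteriors, and Theorem 3.4 concerns black-box access only. Open directions include a computational separation for a concrete model class, and the exact rate when joint and separate labels are mixed.

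## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $P_X$ be the feature distribution. By Eq. (2), the joint measure of $(x,x')$ and the first branch is
$$r(x)(1-r(x'))\,P_X(dx)P_X(dx')=\pi_+\pi_-\,P_+(dx)P_-(dx').$$
The second branch is symmetric. Hence each pair is kept with probability $2\pi_+\pi_-$, and a kept pair contributes a draw from $P_+\otimes P_-$. The pairs are independent, which proves the lemma. The branch probabilities are affine in $(s,c)$, so the same computation covers unbiased noise. ∎

### A.2 Distributions with Hidden Posteriors

All lower bounds use the following variant of the usual no-free-lunch construction. Through a Borel isomorphism, identify $\mathcal X$ with $[0,1)^2$. We call the first coordinate of a feature its *tag*.

Fix a posterior law $\mu$ and a finite partition into cells $C_i$ of positive mass. When $\mu$ has finite support, the cells are its atoms. Let $\psi_i:[0,1)\to C_i$ map the uniform distribution to $\mu(\cdot\mid C_i)$. Let $\omega=(\xi_{i,l},z_{i,l})_{i,\,1\le l\le M}$ consist of independent uniform variables on $[0,1)$.

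To sample from $P_\omega$, draw $i$ with probability $\mu(C_i)$, draw $l\in\{1,\dots,M\}$ and $u\in[0,1)$ uniformly, and set
$$x=\big(\xi_{i,l},\,(u+z_{i,l})\bmod1\big).$$
Then draw $y$ with posterior $\psi_i(u)$. The $\xi_{i,l}$, which we call the *valid tags*, are almost surely distinct. Thus $x$ determines $(i,l,u)$, and $P_\omega\in\mathcal P_\mu$. Each valid tag belongs to one cell.

Now draw $\omega$, and then a fixed number of instances from $P_\omega$. Their indices $l$ are distinct with probability tending to one as $M\to\infty$, and this event is independent of $\omega$ and of all the $i$ and $u$. We compute all probabilities conditionally on this event, and let $M\to\infty$ before any other limit.

Under this conditioning, the features are i.i.d. uniform and independent of the posteriors, which are i.i.d. from $\mu$. The unused valid tags remain uniform and independent of the data. This gives two facts.

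- **(H1)** Given the data and the converter's randomness, the posterior pairs $(r,r')$ are independent. Each has law $\mu\otimes\mu$ conditioned on its weak label.
- **(H2)** Almost surely, every valid tag in the output is the tag of an input instance.

Averaging over $\omega$ shows that, for any event $E$ that may depend on $\omega$,
$$\text{error}\ \ge\ \Pr(\text{ordinary sample}\in E)-\Pr(\text{output}\in E).\tag{3}$$
The construction applies unchanged to $K$ classes.

### A.3 Proof of Theorem 3.2

*Upper bound.* Let $F_N,F_D$ be the distribution functions of $N,D$, and let $U$ be uniform on $(0,1)$. Couple the two variables by
$$N=F_N^{-1}(U),\qquad D=F_D^{-1}\big((U+\Delta)\bmod1\big).$$
If $U+\Delta<1$, then $F_N(D)\ge F_D(D)-\Delta\ge U$, so $N\le D$. Hence $\Pr(N>D)\le\Delta$.

Given the observed $D$, draw $N$ from this coupling. Then draw the $k$ labels from the i.i.d. prior conditioned on $N$. Unconditionally, these labels are i.i.d. from the prior. For the analysis, extend both lists to infinite i.i.d. sequences. By Lemma 3.1, these sequences are independent of $D$, and hence of the labels. Filling in the features from them gives exactly $P^k$. The actual output differs only when $N>D$.

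*Lower bound.* Take $\mu$ supported on $\{0,1\}$. On this support, every relative annotation is a function of $(s,c)$, so it suffices to treat SCD. The number $D$ of pairs with $r\ne r'$ is observed and has law $\mathrm{Bin}(n,2\pi_+\pi_-)$. Call the other pairs *tied*.

For integers $t$ and $j\ge1$, let $E$ be the event that the $k$ tags are valid and distinct, every label is correct for its tag, and some label occurs more than $t+2j$ times. An ordinary sample lies in $E$ with probability $\Pr(N>t+2j)$.

The untied pairs contain $D$ instances of each class. If $D\le t$, then by (H2) an output in $E$ must label instances of more than $j$ tied pairs correctly. By (H1), this has probability at most $\beta^j$, where $\beta=\pi_{\max}^2/(\pi_+^2+\pi_-^2)<1$. Eq. (3) gives
$$\text{error}\ge\Pr(D\le t)-\Pr(N\le t+2j)-\beta^j.$$
Every atom of $N$ has mass $O(k^{-1/2})$. Choosing the maximizing $t$ and $j=\lceil\log k/\log(1/\beta)\rceil$ proves the bound.

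Finally, $D/n$ concentrates exponentially at $2\pi_+\pi_-$ and $N/k$ at $\pi_{\max}$, by Hoeffding's inequality. This gives the threshold $2\pi_+\pi_-/\pi_{\max}=2\pi_{\min}$. Below the threshold, it also shows that the labels may be drawn independently of $D$, as in Section 3.1. ∎

### A.4 Proof of Theorem 3.3

We first construct a function of the posterior whose mean is positive over positive examples, but is non-positive given any value of a single weak label.

**Lemma A.1.** *For thin-tailed $\mu$, there are $b>0$ and a step function $f:[0,1]\to[-b,1]$ such that, for independent $r,r'\sim\mu$,*
$$\theta:=\mathbb E[rf(r)]>0,\qquad \mathbb E[f(r)\mid s]\le0,\qquad \mathbb E[f(r)\mid c]\le0\quad\text{a.s.}$$
*The last two inequalities also hold for $f(r')$.*

*Proof.* Extend $\rho$ by zero outside $(0,1)$. It is bounded. Since $\rho(r)=o(r)$, we can fix $\epsilon\in(0,1/16]$ with
$$\sup_{(0,3\epsilon]}\rho\le\frac\epsilon2\min_{[1/8,\,5/8]}\rho.\tag{4}$$
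There is also $C_0\ge1$ such that
$$\rho(v)\le C_0\,\rho(w)\quad\text{whenever }\epsilon\le w\le v\ \text{ or }\ v\le w\le\tfrac12.\tag{5}$$
This is trivial for $v\notin(0,1)$. Otherwise, either $w$ is close enough to the relevant endpoint for monotonicity to apply, or $w$ lies in a fixed compact interval on which $\rho$ is bounded below.

Put $L=2C_0$, and define the disjoint intervals
$$S_0=(0,\epsilon/(4L)],\qquad S_1=[\epsilon,2\epsilon],\qquad S_2=[1/4,1/2].$$
Let
$$f=\mathbf 1_{S_1}-\frac{\epsilon\,\mu(S_1)}{2\mu(S_2)}\mathbf 1_{S_2}-\frac{L\,\mu(S_1)}{\mu(S_0)}\mathbf 1_{S_0}.$$
Writing $[\lambda]_i$ for the $\mu$-average of a function $\lambda$ over $S_i$, we have
$$\int f\lambda\,d\mu=\mu(S_1)\Big([\lambda]_1-\frac\epsilon2[\lambda]_2-L[\lambda]_0\Big).\tag{6}$$
For $\lambda(r)=r$, the bracket is at least $\epsilon-\epsilon/4-\epsilon/4$. Hence $\theta>0$.

By Bayes' rule, it remains to show that Eq. (6) is non-positive when $\lambda(r)$ is the density of the observed label given $r$.

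For ConfDiff, $\lambda(r)=\rho(r+c)$, and there are three cases.

(i) If $c\le-2\epsilon$, then $[\lambda]_1=0$.

(ii) If $-2\epsilon<c<\epsilon$, then $r+c\le3\epsilon$ on $S_1$ and $r+c\in[1/8,5/8]$ on $S_2$. Eq. (4) gives $[\lambda]_1\le\frac\epsilon2[\lambda]_2$.

(iii) If $c\ge\epsilon$, then $\epsilon\le r_0+c\le r_1+c$ for all $r_0\in S_0$ and $r_1\in S_1$. Eq. (5) gives $[\lambda]_1\le L[\lambda]_0$.

For Sconf, $s-\frac12=(2r-1)(r'-\frac12)$. Thus
$$\lambda(r)=\frac{\rho(h(r))}{|2r-1|},\qquad h(r)=\frac12+\frac{s-1/2}{2r-1}.$$
For $r_0\in S_0$ and $r_1\in S_1$, we have $-1<2r_0-1\le2r_1-1\le-3/4$. Therefore $h(r_0)$ lies between $1/2$ and $h(r_1)$, and Eq. (5) gives $\lambda(r_1)\le\frac43C_0\lambda(r_0)$. Again $[\lambda]_1\le L[\lambda]_0$.

Swapping the instances preserves $s$ and negates $c$, which gives the claim for $r'$. ∎

We now prove Theorem 3.3. Apply Section A.2 with the cells $S_0,S_1,S_2$ and the complement of their union, so that $f$ assigns a value to each valid tag. The *score* $F$ of a labeled dataset is the sum of these values over the distinct valid tags that appear with label $+1$. Set
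$$\gamma=\frac{\theta^2}{16(1+b)^2}.$$
Since $\theta\le1$, we have $\gamma\le\min\{\theta/4,\ \theta/(1+b)\}$.

For an ordinary sample, $F$ is a sum of $k$ independent variables in $[-b,1]$ with mean $\theta$. Hoeffding's inequality gives
$$\Pr(F<3\theta k/4)\le e^{-\gamma k}.\tag{7}$$

For the converter, condition on the data and its randomness. By (H2), only input instances contribute to $F$, and the set of contributing instances is now fixed. The jointly labeled pairs contribute at most $2n$. If the $i$-th separately labeled pair has $m_i\le2$ contributing instances, its contribution lies in $[-m_ib,m_i]$. By (H1) and Lemma A.1, these contributions are independent and have non-positive means.

For (a), the score lies in $[-b,1]$. Its mean is $\theta$ for an ordinary example and at most $0$ for the output. Hence the error is at least $\theta/(1+b)\ge\gamma$.

For (b), we have $2n\le\theta k/2$ and $\sum_i m_i^2\le2k$. Hoeffding's inequality gives, for the output,
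$$\Pr(F\ge3\theta k/4)\le\exp\left(-\frac{2(\theta k/4)^2}{2k(1+b)^2}\right)=e^{-\gamma k}.\tag{8}$$
Combining Eqs. (3), (7) and (8) completes the proof. ∎

### A.5 Proof of Theorem 3.4

We keep the construction of Section A.4. Let $\mathcal A_\omega$ return the Bayes classifier of $P_\omega$ when its input has score at least $3\theta k/4$, and the constant $+1$ otherwise. The law of the score under $P_\omega^k$ is the same for almost all $\omega$. Hence Eq. (7) gives (a) once $M$ is large.

Consider a second run of the wrapper, with the same data and randomness, in which every call is answered by the constant $+1$. Each query of this run is the output of a converter with $n=0$. By Eq. (8) and a union bound, the two runs coincide except with probability $me^{-\gamma k}$.

In the second run, the final classifier $g$ depends only on the data and the wrapper's randomness. Include a test example $(x,y)$ among the instances drawn in Section A.2. Then $y$ is independent of $(g,x)$, so $\Pr(g(x)\ne y)\ge\pi_{\min}$.

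The expected risk of the actual run, averaged over $\omega$, is therefore at least $\pi_{\min}-me^{-\gamma k}-o(1)$ as $M\to\infty$. For large $M$, some $\omega$ satisfies (b). ∎

### A.6 Proof of Theorem 3.5

We state two lemmas for $K\ge2$ classes, with posteriors written as probability vectors. Both rest on the fact that an ordinary sample never gives label $j$ to an instance whose posterior for class $j$ is zero.

**Lemma A.2.** *Let $\mu$ have finite support and mean $\pi$, and let $a$ be an atom with $a_j>0$. Say that an atom $v$ masks $a$ if there are atoms $\tilde a,\tilde v$ with*
$$\tilde a_j=0,\qquad T(a,v)=T(\tilde a,\tilde v),\qquad T(v,a)=T(\tilde v,\tilde a).\tag{9}$$
*Let $\beta$ be the total mass of the atoms that do not mask $a$. If $\alpha a_j>2\beta$, then $\delta_T(n,\lfloor\alpha n\rfloor)\to1$.*

*Proof.* Choose $\zeta_1,\zeta_2$ with $2\beta\mu\{a\}<\zeta_1<\zeta_2<\alpha a_j\mu\{a\}$. Let $E$ be the event that:

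- the tags are valid and distinct;
- at least $\zeta_2n$ examples have posterior $a$ and label $j$;
- no example with $r_j=0$ has label $j$.

An ordinary sample lies in $E$ with probability tending to one.

Call an input instance *suspect* if $r_j=0$ has positive conditional probability given the weak label of its pair. That probability is then at least $p^2$, where $p$ is the smallest mass of an atom. By Eq. (9), an instance with posterior $a$ and a masking partner is suspect.

With probability tending to one, at most $\zeta_1n$ input instances have posterior $a$ and a non-masking partner. In that case, by (H2), an output in $E$ gives label $j$ to suspect instances from at least $(\zeta_2-\zeta_1)n/2$ pairs. These instances are determined by the data and the converter's randomness. By (H1), the probability that there are this many and none has $r_j=0$ is at most $(1-p^2)^{(\zeta_2-\zeta_1)n/2}$. This tends to zero, and Eq. (3) completes the proof. ∎

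**Lemma A.3.** *Suppose that Eq. (9) holds with $v=\pi$ for some probability vectors $a,\tilde a,\tilde v$ with $a_j>0$. Then $\delta_T(n,\lfloor\alpha n\rfloor)\to1$ for every $\alpha>0$.*

*Proof.* Since $\pi$ is interior to the simplex, some finitely supported $\nu$ with mean $\pi$ has atoms at $a,\tilde a,\tilde v$: give them small masses and restore the mean with one more atom. Let $\mu$ be the mixture of $\nu$, with weight $\epsilon$, and the point mass at $\pi$. Then $\beta\le\epsilon$, and Lemma A.2 applies once $0<2\epsilon<\alpha a_j$. ∎

We now prove Theorem 3.5, returning to scalar posteriors. The sets
$$I_0=\{T(0,v):v\in[0,1]\},\qquad I_1=\{T(1,v):v\in[0,1]\}$$
are intervals. They intersect, because $T(0,1)=T(1,0)$ in the symmetric case and $T(0,0)=T(1,1)=0$ in the antisymmetric case. So $I_0\cup I_1$ is an interval containing $T(0,\pi_+)$ and $T(1,\pi_+)$.

If these two values are equal, take $a=1$, $\tilde a=0$ and $\tilde v=\pi_+$. Otherwise, the intermediate value theorem gives $a\in(0,1)$ with $T(a,\pi_+)$ strictly between them. Then $T(a,\pi_+)=T(\tilde a,\tilde v)$ for some $\tilde a\in\{0,1\}$ and $\tilde v\in[0,1]$.

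In both cases, the class that is impossible under $\tilde a$ has positive probability under $a$. The last equality in Eq. (9) follows from symmetry or antisymmetry, so Lemma A.3 applies. ∎

### A.7 Proof of Theorem 3.6

Here $\pi$ denotes the scalar prior $\pi_+$. Write $\sigma^2(\pi)=\pi(1-\pi)$ and $q(\pi)=2\sigma^2(\pi)$. A Bernoulli variable with mean $q(\pi)$ has Fisher information
$$\frac{q'(\pi)^2}{q(\pi)(1-q(\pi))}=\frac{J(\pi)}{\sigma^2(\pi)}.$$
The function $J$ is increasing on $[1/2,1)$. We first reduce both bounds to a problem about counts.

*Reduction for upper bounds.* Generate a count $\tilde B\in\{0,\dots,k\}$ from $D$ and fresh randomness. Place $\tilde B$ positive labels at uniformly random positions, and fill in the features from the lists. As in Section A.3, the error at prior $\pi$ is at most
$$\mathrm{TV}\big(\text{law of }\tilde B,\ \mathrm{Bin}(k,\pi)\big)+\Pr\big(\max\{\tilde B,k-\tilde B\}>D\big).\tag{10}$$

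*Reduction for lower bounds.* Use Section A.2 with $\mu$ supported on $\{0,1\}$. Given the number $D\sim\mathrm{Bin}(n,q(\pi))$ of untied pairs, the law of the data does not depend on $\pi$. Therefore a converter with error $\delta$ yields a randomized function $\check B$ of $D$, its number of positive labels, such that
$$\mathrm{TV}\big(\text{law of }\check B,\ \mathrm{Bin}(k,\pi)\big)\le\delta\quad\text{for all }\pi\in[\pi_0,\pi_1].\tag{11}$$

*Part (a), upper bound.* Let $\alpha<2(1-\pi_1)$. Fix $\epsilon>0$ and a compact interval in $(1/2,1)$ whose interior contains $[\pi_0,\pi_1]$. Let $\hat\pi$ minimize $|q(\cdot)-D/n|$ on this interval. Put
$$v(\pi)=\sigma^2(\pi)\max\{1/\alpha-1/J(\pi),\ \epsilon\},\qquad \tilde\pi=\hat\pi+Z\sqrt{v(\hat\pi)/n},$$
where $Z$ is an independent standard normal variable. Let $\tilde B$ be the element of $\{0,\dots,k\}$ nearest to $k\tilde\pi$.

By compactness, it suffices to bound Eq. (10) along priors $\pi^{(n)}\to\pi$. The second term vanishes, because $\tilde B/k\to\pi$ and $D/n\to q(\pi)$ in probability, and $\alpha\pi<q(\pi)$.

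By the delta method, $W_n=\sqrt n(\hat\pi-\pi^{(n)})$ converges in law to $\mathcal N(0,\sigma^2/J)$, where $\sigma^2$ and $J$ are evaluated at $\pi$. Since $v$ is bounded below, the density of $\sqrt n(\tilde\pi-\pi^{(n)})$ at any fixed point is the expectation of a bounded continuous function of $(W_n,v(\hat\pi))$. By Scheffé's lemma, this variable converges in total variation to
$$\mathcal N\big(0,\ \sigma^2\max\{1/\alpha,\ 1/J+\epsilon\}\big).$$

Let $B\sim\mathrm{Bin}(k,\pi^{(n)})$, and let $U$ be independent and uniform on $(-1/2,1/2)$. By the de Moivre–Laplace local limit theorem and Scheffé's lemma, $\sqrt n((B+U)/k-\pi^{(n)})$ converges in total variation to $\mathcal N(0,\sigma^2/\alpha)$.

The same rounding map sends these two variables to $\tilde B$ and $B$. So the limit superior of Eq. (10) is at most $\tau(\alpha/J(\pi_0)+\alpha\epsilon)$. Now let $\epsilon\to0$.

*Part (a), lower bound.* Fix $\pi\in(\pi_0,\pi_1)$ and $t>0$. We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the Bernoulli model above. For any sequence of possibly randomized estimators $\check\pi$, it gives
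$$\sup_{H}\ \liminf_{n\to\infty}\ \max_{h\in H}\ \Pr_{\pi+h/\sqrt n}\big(|\sqrt n(\check\pi-\pi)-h|>t\big)\ \ge\ \Pr\big(|\mathcal N(0,\sigma^2/J)|>t\big),$$
where $H$ ranges over finite subsets of $\mathbb R$. Take $\check\pi=\check B/k$. Eq. (11) and the central limit theorem yield
$$\liminf_n\delta_{\mathrm{SCD}}(n,k)\ge\Pr\big(|\mathcal N(0,\sigma^2/J)|>t\big)-\Pr\big(|\mathcal N(0,\sigma^2/\alpha)|>t\big).$$
The supremum of the right side over $t$ is $\tau(\alpha/J(\pi))$. Now let $\pi\downarrow\pi_0$. For $\alpha>2(1-\pi_1)$, the limit $1$ follows from Theorem 3.2 at the prior $\pi_1$.

*Part (b).* Let $\hat\pi$ minimize $|q(\cdot)-D/n|$ on $[1/2,\pi_1]$. Since $q(\pi)=\frac12-2(\pi-\frac12)^2$,
$$2(\hat\pi-\pi)^2\le|q(\hat\pi)-q(\pi)|\le|D/n-q(\pi)|.$$
Thus $\mathbb E(\hat\pi-\pi)^2=O(n^{-1/2})$ uniformly in $\pi$. Draw $\tilde B\sim\mathrm{Bin}(k,\hat\pi)$. We have
$$\mathrm{KL}\big(\mathrm{Bin}(k,p)\,\|\,\mathrm{Bin}(k,p')\big)\le\frac{k(p-p')^2}{p'(1-p')}.\tag{12}$$
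With Pinsker's inequality, this makes the first term of Eq. (10) of order $(k/\sqrt n)^{1/2}$. Both terms vanish if $k=o(\sqrt n)$.

Conversely, suppose that $k\ge\beta\sqrt n$ along a subsequence, for some $\beta>0$. By discarding outputs, assume $k=\lfloor\beta\sqrt n\rfloor$. Compare the priors $1/2$ and $1/2+hn^{-1/4}$, with $h>0$. Their values of $q$ differ by $2h^2/\sqrt n$. By Eq. (12) and Pinsker's inequality, the two laws of $D$, and hence of $\check B$, are within $3h^2$ in total variation.

By the central limit theorem, the two target binomial laws are at distance at least $2\Phi(h\sqrt\beta)-1-o(1)$, where $\Phi$ is the standard normal distribution function. Eq. (11) gives
$$2\delta\ge2\Phi(h\sqrt\beta)-1-3h^2-o(1).$$
For small fixed $h$, the right side has a positive limit. ∎

### A.8 Proof of Theorem 3.7

*Part (a).* Let $W_{jl}=r_jr'_l$ for $j\ne l$, and $W_{jj}=0$. By Eq. (2), the one-versus-rest labels give the row sums $r_j(1-r'_j)$ and the column sums $(1-r_l)r'_l$ of $W$. These sums determine $W$, by the standard uniqueness argument for matrix scaling (cf. Sinkhorn, 1967), which we recall.

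Let $\tilde W$ be another matrix of this form with the same sums. Delete the rows and columns with zero sum, where both matrices vanish. The remaining entries with $j\ne l$ are positive in both matrices, and $\log(W_{jl}/\tilde W_{jl})=u_j+w_l$ for some numbers $u_j,w_l$. Equality of the sums gives
$$\sum_{j\ne l}(W_{jl}-\tilde W_{jl})\log\frac{W_{jl}}{\tilde W_{jl}}=0.$$
Each term is non-negative and vanishes only when the two entries agree. Hence $W=\tilde W$.

The converter selects $(j,l)$ with probability $W_{jl}$, and appends $x$ to list $j$ and $x'$ to list $l$. With the remaining probability, it discards the pair. As in Lemma 3.1, given the selections, the lists are independent i.i.d. samples from the class-conditional distributions. List $j$ has length $\mathrm{Bin}(n,2\pi_j(1-\pi_j))$, and the output needs $\mathrm{Bin}(k,\pi_j)$ of its entries. So the error tends to zero when $\alpha<2(1-\max_j\pi_j)$.

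For the converse, let $T$ be relative, as the one-versus-rest annotation is. Let $\mu$ put mass $\pi_l$ on each vertex $e_l$, and take $a=e_j$ for a most likely class $j$. Since $T(e_j,e_j)=T(e_l,e_l)$ for $l\ne j$, the atom $e_j$ masks itself. Lemma A.2 applies with $\beta\le1-\pi_j$.

*Part (b).* Since $K\ge3$, we can choose a probability vector $\tilde a$ with $\tilde a_1=0$, all other entries positive, and $\pi_2+\tilde a_2\ne\pi_3+\tilde a_3$. Solving two linear equations for $w_2$ and $w_3$ gives a vector $w=(1,w_2,w_3,0,\dots,0)$ with
$$\textstyle\sum_jw_j=0,\qquad\langle w,\pi+\tilde a\rangle=0.$$
For small $t>0$, both $a=\tilde a+tw$ and $\tilde v=\pi-tw$ are probability vectors, and $a_1=t>0$. Moreover,
$$\pi-a=\tilde v-\tilde a,\qquad \langle a,\pi\rangle-\langle\tilde a,\tilde v\rangle=t\langle w,\pi+\tilde a\rangle=0.$$
Thus Eq. (9) holds with $v=\pi$ and $j=1$, and Lemma A.3 shows that the exchange rate is zero. ∎
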